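\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\subsec}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\D}{\mathcal{D}}
\newcommand{\parfor}{\textbf{parfor} }

\title{Parallel Wavelet Tree Construction in Optimal Depth\\
and $O(n\lceil\log\sigma/\sqrt{\log n}\,\rceil)$ Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give deterministic parallel algorithms that build the wavelet tree of a
packed sequence of length $n$ over an alphabet of size $\sigma\le n$, together
with its rank/select structures, in $O(n\log\sigma/\sqrt{\log n})$ work on
words of $\Theta(\log n)$ bits. On a CREW PRAM the depth is $O(\log n)$ and the
working space is $O(n\log\sigma)$ bits. On an arbitrary CRCW PRAM with
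polynomial space the depth is $O(\log n/\log\log n)$. Both depths are optimal
among deterministic algorithms with polynomial work. The earlier algorithms of
Shun need depth $O(n^\epsilon)$ or $O(\sigma+\log n)$ to reach
$O(n\lceil\log\sigma/\sqrt{\log n}\,\rceil)$ work, or else spend more work and
have depth $O(\log n\log\sigma)$. Our bounds carry over to wavelet matrices and
to counting inversions.
\end{abstract}

\section{Introduction}

The \emph{wavelet tree} of Grossi, Gupta and Vitter~\cite{GGV} stores a
sequence of $n$ symbols from an alphabet of size $\sigma$ in about
$n\log\sigma$ bits, and answers access, rank and select queries in
$O(\log\sigma)$ time. It is a standard component of text indexes and of
structures for range searching (see~\cite{Navarro} for a survey).

Shun~\cite{Shun15} gave the first constructions with polylogarithmic depth. His
algorithm levelWT takes $O(n\log\sigma)$ work and $O(\log n\log\sigma)$ depth.
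His algorithm sortWT reaches $O(\log n)$ depth for all alphabets, using
concurrent writes and $O(n\log\log n\log\sigma)$ work. Sequentially,
$O(n\lceil\log\sigma/\sqrt{\log n}\,\rceil)$ operations
suffice~\cite{BGKS,MNV}. Shun~\cite{Shun20} later matched this bound in
parallel, but with depth $O(n^\epsilon)$ or $O(\sigma+\log n)$. At
polylogarithmic depth he obtained
$O(n\log\log n\lceil\log\sigma/\sqrt{\log n\log\log n}\,\rceil)$ work and
$O(\log n\log\sigma)$ depth.

We show that the work bound of~\cite{BGKS,MNV} can be attained at the smallest
possible depth. We assume that $2\le\sigma\le n$, that words have
$\Theta(\log n)$ bits, and that the input is packed into words (packing it
otherwise adds $O(n)$ work). Our algorithm, \emph{pageWT}, is deterministic. It
builds the tree and its rank/select structures in $O(W)$ work, where
\begin{equation}\label{eq:W}
 W=\frac{n\log\sigma}{\log n}\cdot\min\bigl\{\log\sigma,\sqrt{\log n}\bigr\}
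 \le\frac{n\log\sigma}{\sqrt{\log n}} .
\end{equation}
Without concurrent writes it has $O(\log n)$ depth and uses $O(n\log\sigma)$
bits of space. With arbitrary concurrent writes and polynomial space it has
$O(\log n/\log\log n)$ depth (Theorems~\ref{thm:main} and~\ref{thm:space}). No
deterministic algorithm with polynomial work has asymptotically smaller depth
in either model (Theorem~\ref{thm:lower}). Table~\ref{tab} compares the bounds
for large alphabets.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Algorithm & Work & Depth\\ \hline\hline
levelWT~\cite{Shun15} & $O(n\log n)$ & $O(\log^2 n)$\\
sortWT~\cite{Shun15} & $O(n\log n\log\log n)$ & $O(\log n)$\\
Shun~\cite{Shun20} & $O(n\sqrt{\log n\log\log n})$ & $O(\log^2 n)$\\
Shun~\cite{Shun20} & $O(n\sqrt{\log n})$ & $O(n^\epsilon)$\\ \hline
pageWT, CREW & $O(n\sqrt{\log n})$ & $O(\log n)$\\
pageWT, CRCW, polynomial space & $O(n\sqrt{\log n})$ & $O(\log n/\log\log n)$
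\end{tabular}
\caption{Bounds for $\sigma=n$. Here $\epsilon>0$ is any constant.}\label{tab}
\end{table}

The difficulty is that the packed algorithms save work by deriving each level
from the one above it, and a prefix sum over a whole level already uses up our
depth budget. We therefore keep the symbols in linked lists of partly filled
\emph{pages}. A list can be split by its next $h$ bits in $O(h)$ depth, using
only operations on nearby pages, and the symbols stay packed throughout. Exact
positions are computed at the end, for all rounds at once. This builds on the
integer sorting method of Han and Shen~\cite{HS}.

We also extend the bounds to wavelet matrices and to counting inversions.
Finally, we show that a hypothesis on circuits for the Walsh--Hadamard
transform would save a power of $\log\log n$ over the work bound
$n\log\sigma/\sqrt{\log n}$ while keeping the optimal CRCW depth. Our results
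are asymptotic. The constants are large, and we report no experiments.

\section{Preliminaries}\label{sec:prelim}

We measure the \emph{work} (total operations) and \emph{depth} (parallel steps)
of algorithms on a synchronous PRAM~\cite{JaJa}. Words have $\Theta(\log n)$
bits and support the usual arithmetic, shift and Boolean operations, and memory
is initially zero. The CREW model allows concurrent reads only. In the CRCW
model concurrent writes are also allowed, and an arbitrary writer succeeds. We
put $\D=\log n$ for CREW and $\D=\log n/\log\log n$ for CRCW. Logarithms are
binary, and $n$ exceeds a sufficiently large constant.

A \emph{packed} sequence of $b$-bit records is stored as the concatenation of
its records. The bits of a record are numbered from $0$, starting with the most
significant. For a sequence $X$, let $X_\ell$ denote $X$ stably sorted by the
first $\ell$ bits of its records.

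The input $S$ is a packed sequence of $n$ symbols from $\{0,\dots,\sigma-1\}$,
each with $L=\lceil\log\sigma\rceil$ bits. Its wavelet tree has a node for each
bit string $u$ with $|u|<L$. The bitmap of $u$, which may be empty, lists bit
$|u|$ of the symbols that begin with $u$, in their order in $S$. We use the
levelwise representation. The bitmap $B_\ell$ of level $\ell$ lists bit $\ell$
of the symbols of $S_\ell$, so it is the concatenation of the node bitmaps of
that level in lexicographic order. The output consists of the packed bitmaps
$B_0,\dots,B_{L-1}$, the offset and length of each node, and an $o(n)$-bit
structure for constant-time rank and select on each $B_\ell$. Queries on a node
reduce to queries on its level through the offset.

\subsec{Cells and tables}
Let $w$ be the largest power of $4$ that is at most $(\log n)/8$, and let
\[
 \lambda=\log w,\qquad \tau=\sqrt w,\qquad \Delta=\lceil w^{3/4}\rceil .
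\]
Then $L\le 32w$, and $2^L=O(nL/w)$ because $\sigma\le n$. A \emph{cell} is a
block of $w$ bits. We use lookup tables for functions of at most $3w$ input
bits that sort, count, select or move the fields of their arguments. By
all-pairs comparisons and prefix sums, one entry can be computed in $w^{O(1)}$
work and $\lambda^{O(1)}$ depth. All tables are therefore built in $O(\sqrt n)$
work and space and $o(\D)$ depth.

Tables let us \emph{reformat} a packed sequence, that is, drop a range of bits
from each record, pad each record, or insert into each record its index when
indices have $O(\lambda)$ bits. Let $b=O(w)$ be the larger of the two record
widths. We convert each run of $\max(1,\lfloor w/b\rfloor)$ records by one
lookup, or by shifts if it is a single record. Each output cell then combines
the runs that meet it in a balanced tree. For $m$ records this takes
$O(\lceil mb/w\rceil)$ work and $O(\lambda)$ depth.

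\subsec{Primitives}
We use the following deterministic results for $m\le n^{O(1)}$ integers of
$O(\log n)$ bits. On a CREW PRAM, prefix sums take $O(m)$ work~\cite{JaJa} and
sorting takes $O(m\log m)$ work~\cite{Cole}, both in $O(\log m)$ depth and
$O(m)$ words. On a CRCW PRAM, for $m\ge\sqrt n$, prefix sums take $O(m)$
work~\cite{CV89} and sorting takes $O(m\log\log n)$ work and polynomial
space~\cite{Bhatt}, both in $O(\log n/\log\log n)$ depth.

A \emph{local} call of a routine uses the CREW primitives in both models. A
\emph{global} call uses the primitives of the model at hand, each of which has
depth $O(\D)$. We make only $\log^{O(1)}n$ global calls, so we can pad their
inputs to length $\sqrt n$. This padding and the tables cost $o(n/\log n)$ in
total, which we omit from now on. Space bounds in the lemmas refer to the CREW
model.

\subsec{Concatenation}
Suppose we are given $M$ bit strings, by address and length, and want their
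concatenation. Prefix sums remove the empty strings and give the offsets of the
others. Let $f(c)$ be the index of the string that contains the first bit of
output cell $c$, or of the last string if $c$ is past the end. To compute $f$,
we compact the strings that contain the first bit of some cell into an array,
let each mark the first such cell, and count the marks by a prefix sum.

Let $z_i$ be the part of string $i$ that lies in the cell where it starts,
shifted into position and read as a $w$-bit integer. We set $z_i=0$ if the
string starts on a cell boundary. Cell $c$ is its part of string $f(c)$ plus
$\sum_{f(c)<i\le f(c+1)}z_i$, since these terms occupy disjoint bits. One
prefix sum over the $z_i$ thus gives all cells, and we have the following.

\begin{lemma}\label{lem:concat}
Any $M\ge1$ bit strings of total length $N$, with $M+N\le n^{O(1)}$, can be
concatenated in $O(M+N/w)$ work and words. The depth is $O(1+\log(M+N))$ for a
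local call and $O(\D)$ for a global call.
\end{lemma}

\section{Related Work}

Fuentes-Sep\'ulveda et al.~\cite{FEFS} gave parallel constructions with
$O(n\log\sigma)$ work and linear depth. One of them builds trees for blocks of
the input and merges them. This approach was developed further by Labeit et
al.~\cite{LSB} and Fischer et al.~\cite{FKL}, with an emphasis on memory use
and practical speed. We use it for alphabets of size at most $w$.

Babenko et al.~\cite{BGKS} and Munro et al.~\cite{MNV} cut each symbol into
digits of about $\sqrt{\log n}$ bits. They move whole symbols only once per
digit, and process the levels in between on packed digits by table lookup. Chan
and P\u{a}tra\c{s}cu~\cite{CP} had used the same balance to count inversions.
Our work bound comes from this idea. The closest earlier result is Shun's
parallel version of it~\cite{Shun20}, which also builds rank/select structures
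in $O(n/\log n)$ work and $O(\log n)$ depth. A better sorting routine would
lower the work of his sorting-based algorithm. It would not lower the depth,
because that algorithm runs prefix sums on one level after another.

Albers and Hagerup~\cite{AH} used packed words for parallel integer sorting
without concurrent writes. Han and Shen~\cite{HS} sort integers of $O(\log n)$
bits in $O(n\sqrt{\log n})$ work and $O(\log n)$ depth on an EREW PRAM. From
them we take the plan of keeping keys with a common prefix in a linked list,
sorting short groups of the list, and splitting the list locally. Our version
links pages rather than single keys. It can therefore spend $o(1)$ work and
$o(1)$ words per record, and it can serve as its own subroutine. It also
reports the digits in all the intermediate orders. Our rule for forming groups
is a variant of the deterministic coin tossing of Cole and Vishkin~\cite{CV86}.

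For the shortest sequences we use Leighton's columnsort~\cite{Leighton},
recursing a constant number of times and realizing its fixed permutations as
operations on index bits. Li, Li and Liu~\cite{LLL} use columnsort in this way
in external memory.

\section{Parallel Wavelet Tree Construction}\label{sec:alg}

Let $X$ be a sequence of $b$-bit records and let $h\ge1$. Put
$R=\lceil b/h\rceil$ and $\ell_r=\min(rh,b)$. \emph{Digit $r$} of a record
consists of its bits $\ell_r,\dots,\ell_{r+1}-1$. For $0\le r<R$, let $Y^r$ be
the packed sequence that lists digit $r$ of the records of $X_{\ell_r}$. We
call $Y^0,\dots,Y^{R-1}$, together with the sorted sequence $X_b$, the
\emph{$h$-decomposition} of $X$.

The algorithm pageWT computes a decomposition of $S$, builds the trees of all
the $Y^r$ in parallel, and assembles them. We first describe the assembly and
the base case, and then the computation of decompositions, which is the main
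step. Until Theorem~\ref{thm:main}, a ``tree'' means the bitmaps and the node
offsets and lengths. Rank and select are treated in Section~\ref{sec:rs}.

\subsec{Assembling the tree}
Suppose that we have an $h$-decomposition of $S$ and the tree of every $Y^r$.
We cut $S_L$ into runs of $\max(1,\lfloor w/L\rfloor)$ symbols. One lookup per
run and one comparison between adjacent runs find the positions where the
symbol changes. There are fewer than $2^L$ of these, and prefix sums collect
them. They give the frequency of each symbol, and a prefix sum over the
frequencies gives the offset and length of every node.

Now consider a level $\ell=\ell_r+i<\ell_{r+1}$, where $i\ge0$. Write the first
$\ell$ bits of a symbol as $uv$, with $|u|=\ell_r$ and $|v|=i$. The sequence
$Y^r$ is ordered by $(u,\text{position in }S)$. Level $i$ of its tree therefore
lists bit $\ell$ of the symbols in the order $(v,u,\text{position})$. The
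bitmap $B_\ell$ lists the same bits in the order $(u,v,\text{position})$. Both
are concatenations of the bitmaps of the $2^\ell$ nodes $uv$. A prefix sum over
the node lengths in the order $(v,u)$ locates these bitmaps, and
Lemma~\ref{lem:concat} joins them in the order $(u,v)$. This takes
$O(2^\ell+n/w)$ work, and all levels are handled in parallel. Since
$2^L=O(nL/w)$, we get the following.

\begin{lemma}\label{lem:assemble}
Given an $h$-decomposition of $S$ and the trees of its sequences $Y^r$, the
tree of $S$ can be built in $O(nL/w)$ work and words and $O(\D)$ depth.
\end{lemma}

\subsec{Small alphabets}
Let $L\le\lambda$, so that there are fewer than $w$ nodes. We cut $S$ into
blocks of $w^2$ symbols and build the tree of each block level by level. On
level $\ell$ we have the block stably sorted by $\ell$ bits, along with its
node boundaries. We cut each node into runs of $\lfloor w/L\rfloor$ symbols,
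the last of which may be shorter. This gives $O(wL)$ runs, which we enumerate
by local prefix sums. A lookup returns the bitmap bits of a run and its
subsequences of symbols with bit $\ell$ equal to $0$ and to $1$. Local
concatenations then give the bitmap of the level, the sequence for the next
level, and the new boundaries.

A block takes $O(wL^2)$ work, $O(wL)$ words and $O(\lambda^2)$ depth. We finish
with a global concatenation for each level, in the order (node, block), which
also yields the node offsets and lengths. These concatenations involve
$O(2^Ln/w^2)=O(n/w)$ strings in total.

\begin{lemma}\label{lem:base}
If $L\le\lambda$, the tree of $S$ can be built in $O(nL^2/w)$ work, $O(\D)$
depth and $O(nL/w)$ words.
\end{lemma}

\subsec{Sorting polylogarithmically many records}
Let $\lambda\le b\le w^{2/3}$ and $w^5\le m\le w^{10}$. To sort $m$ records of
$b$ bits stably by a prefix, we insert the index of each record after that
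prefix and sort the results as integers. We pad the record width to a power of
two $b'=O(b)$, and add all-ones records until their number is a power of two. A
cell now holds $k=w/b'=\Omega(w^{1/3})$ records and can be sorted by one
lookup.

Consider the rearrangement that exchanges two given bits in the index of every
record. Each output cell depends on at most two input cells, so the
rearrangement takes $O(1)$ work per cell and $O(1)$ depth. Indices have
$O(\lambda)$ bits. Hence any permutation of the index bits takes $O(\lambda)$
work per cell and $O(\lambda)$ depth.

Columnsort~\cite{Leighton} sorts an array made of $s$ consecutive columns of
even length $t$, provided that $s$ divides $t$ and $t\ge2(s-1)^2$. It sorts the
columns four times. After the first sort it applies the permutation
$i\mapsto(i\bmod s)t+\lfloor i/s\rfloor$, and after the second it applies the
inverse. Before the fourth sort it shifts the array by $t/2$ places, padding it
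to $s+1$ columns with smallest and largest values, and afterwards it undoes the
shift. When $s$ and $t$ are powers of two, the two permutations are rotations
of the index bits.

Let $s_0$ be the largest power of two with $2s_0^2\le k$. We sort an array of
$m'>k$ records with $s=\min(s_0,m'/k)$ columns, and sort the columns
recursively. Then $t\ge k$, so the conditions hold. Since $s_0=w^{\Omega(1)}$,
the recursion reaches single cells after $O(1)$ levels. Each level multiplies
the total volume and the number of consecutive phases by a constant. This
proves the following.

\begin{lemma}\label{lem:tiny}
If $\lambda\le b\le w^{2/3}$ and $w^5\le m\le w^{10}$, then $m$ packed $b$-bit
records can be stably sorted by any prefix in $O(\lambda mb/w)$ work,
$O(\lambda)$ depth and $O(mb/w)$ words.
\end{lemma}

\subsec{Sorting on pages}
We next turn a routine for short sequences into a routine that decomposes long
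ones. Fix an integer $h\ge\lambda$ and a record width $b\le32w$, and set
\[
 K=2^h\ge w,\qquad G=2K^2,\qquad C=K^5,\qquad C_r=C(1+r/K).
\]
The number of digits satisfies $R\le\lceil32w/\lambda\rceil\le K$, so
$C_r\le2C$ for all $r\le R$. A \emph{refinement} takes a sequence that is
sorted by its first $\ell_r$ bits and stably sorts it by its first $\ell_{r+1}$
bits. We assume the following for some $\mu\ge b/w$ and $d\ge h$.
\begin{quote}
$(*)$\ \ For every $r<R$ and $K^5\le m'\le K^{10}$, a refinement of $m'$ packed
records takes $O(\mu m')$ work, $O(d)$ depth and $O(m'b/w)$ words on a CREW
PRAM.
\end{quote}

Let $X$ have $m$ records, where $C\le m\le n$. The procedure \emph{pageSort} in
Figure~\ref{fig:sort} uses $P=\lceil m/C\rceil$ pages, numbered
$0,\dots,P-1$. A page has room for $2C$ packed records, and its \emph{load} is
the number it currently holds. The pages are partitioned into doubly linked
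lists. Every list has a bit string as its \emph{label}, stored in each of its
pages. A list is \emph{long} if it has at least $G$ pages, and \emph{short}
otherwise. The following invariants hold after $r$ rounds.
\begin{enumerate}
\item[(I1)] Page numbers increase along every list, and every load is at most
$C_r$.
\item[(I2)] Every $b$-bit string begins with the label of exactly one list.
Labels have at most $\ell_r$ bits, and those of long lists have exactly
$\ell_r$ bits.
\item[(I3)] Reading the pages of a list in order gives the subsequence of
$X_{\ell_r}$ formed by the records that begin with its label.
\end{enumerate}
Line~2 establishes them for $r=0$.

\begin{figure}[t]
\small
\begin{algorithmic}[1]
\Procedure{pageSort}{$X$, $h$}
\State Fill the pages in order, $C$ records each, and link them into one list
with empty label
\For{$r=0$ to $R-1$}
\State \parfor each page: save its label, its load and digit $r$ of its records
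\State Cut each long list into groups; each short list is a single group
\State \parfor each group: refine its records from $\ell_r$ to $\ell_{r+1}$ bits
\State \parfor each short list: write the records back, keeping the loads
\State \parfor each group of a long list: divide its pages among the digit
values
\State \parfor each such group and value $x$: link to the pages for $x$ in the
adjacent groups
\EndFor
\State \parfor $r=0$ to $R-1$: sort the copies from round $r$ and concatenate
them into $Y^r$
\State Sort the pages and concatenate them into $X_b$
\EndProcedure
\end{algorithmic}
\caption{pageSort computes the $h$-decomposition of $X$. Lines 10 and 11 sort
by (label, page number).}\label{fig:sort}
\end{figure}

\emph{Forming groups (Line 5).} Let $p_1<\dots<p_t$ be a long list, and let
$H=O(w)$ be the number of bits in a page number. Link $i$ joins $p_i$ to
$p_{i+1}$. Its \emph{height} is $\lfloor\log(p_i\oplus p_{i+1})\rfloor$, where
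$\oplus$ is bitwise exclusive or, so there are $H$ possible heights. Every run
of consecutive links has a unique highest link. To see this, take the most
significant bit in which the first and last pages of the run differ. All pages
of the run agree above this bit, and the bit changes exactly once because the
page numbers increase.

We call $i$ a \emph{cut} if $G\le i\le t-G$ and link $i$ is the highest in its
\emph{window} $\{j:|j-i|<G\}$. We also count $0$ and $t$ as cuts. The groups
are the runs of pages between consecutive cuts. Any two cuts are at least $G$
apart, since two links cannot each be higher than the other.

Consecutive cuts $a<a'$ also satisfy $a'-a\le2(H+1)G$. Suppose not. Start at
link $a+(H+1)G$, and move to the highest link of the current window until this
is the current link. Each move raises the height and covers fewer than $G$
links, and there are fewer than $H$ moves. The walk thus stays in
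$[a+G,a'-G]$ and ends at a cut, which is a contradiction. Since
$2(H+1)G=O(K^3)$, every group of a long list has between $G$ and $K^4$ pages.

By pointer doubling, each page builds an array of the pages within distance
$2K^4$ of it in its list. From this array it decides whether its list is short
and whether its outgoing link is a cut. It then reads the decisions of the
pages in the array, and finds the pages of its group, its own rank in the
group, and the first pages of the adjacent groups. This takes $O(K^4)$ work and
words per page, and $O(h)$ depth.

\emph{Refining (Lines 6--7).} A group of $g$ pages concatenates its records by
a local call of Lemma~\ref{lem:concat}, and appends all-ones records up to
length exactly $2gC$. This length lies between $K^5$ and $K^{10}$, and by (I3)
the sequence is sorted by $\ell_r$ bits. The group applies $(*)$. The added
records stay at the end by stability, and are discarded. A short list writes
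the result back with the old loads and label, which preserves the invariants.

\emph{Splitting (Lines 8--9).} In a group of a long list with label $u$, all
records begin with the $\ell_r$ bits of $u$, so they are now stably sorted by
digit $r$. Binary searches give the number $m_x$ of records with each of the at
most $K$ possible digit values $x$. We assign $1+\lfloor m_x/C_{r+1}\rfloor$
consecutive pages of the group to the value $x$, even if $m_x=0$. There are
enough pages, because $\sum_x m_x\le gC_r$, $g\ge2K^2$ and $r+1\le K$ give
\[
 \sum_x\Bigl(1+\Bigl\lfloor\frac{m_x}{C_{r+1}}\Bigr\rfloor\Bigr)
 \le K+\frac{gC_r}{C_{r+1}}
 =g+K-\frac{g}{K+r+1}\le g .
\]
Any remaining pages are assigned to the last value and stay empty. The
assignment is computed by a local prefix sum, and the first and last page for
each value are recorded at the first page of the group. The records with value
$x$ are written in order to the pages for $x$, at most $C_{r+1}$ per page.

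These pages take the label $ux$. They are linked in order, and to the pages for
$x$ in the two adjacent groups. Every group has a page for every value, so no
search along the list is needed. Each new list is a subsequence of the old one,
which gives (I1). The label $u$ is replaced by all of its extensions to
$\ell_{r+1}$ bits, which gives (I2). The refinement is stable and the groups
keep their order, which gives (I3).

\emph{Output (Lines 10--11).} By (I1)--(I3), reading the pages after $r$ rounds
in the order (label, page number) gives $X_{\ell_r}$. Labels can be compared
after padding them with zeros, as none is a prefix of another. Thus one sort of
$P$ keys of $O(\log n)$ bits and one concatenation produce each $Y^r$, and
likewise $X_b$.

We now bound the cost. The $O(K^4)$ overhead of a page is $O(Cb/w)$, because
$C=K^5$ and $K\ge w$. Line~4 is a reformatting. A round therefore takes
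$O(\mu C)$ work per page and $O(d)$ depth.

A round needs no global allocation of processors or memory. Each page
permanently owns $\lceil\mu C/d\rceil$ processors and $O(Cb/w)$ words of
scratch space. A group pools these resources and addresses them through the
array of its pages, at constant cost per access. Its padded length $2gC$ is
proportional to what it owns, so all groups finish within a common bound of
$O(d)$ steps.

Lines~10--11 take $O(R(Pw+mb/w))=O(\mu mR)$ work. Their sorts and
concatenations are independent for different $r$. The saved digits occupy
$O(PCb)$ bits over all rounds, and the saved labels and loads occupy
$O(PR)=O(mb/w)$ words. We have proved the following.

\begin{lemma}\label{lem:page}
Let $h\ge\lambda$, $b\le32w$ and $2^{5h}\le m\le n$, and assume $(*)$ with
$\mu\ge b/w$ and $d\ge h$. Then pageSort computes the $h$-decomposition of $m$
packed $b$-bit records in $O(\mu m\lceil b/h\rceil)$ work and $O(mb/w)$ words.
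The depth is $O(d\lceil b/h\rceil+\log m)$ for a local call and
$O(d\lceil b/h\rceil+\D)$ for a global call.
\end{lemma}

\subsec{Applying pageSort twice}
First take $h=\lambda$, so that $K=w$, and let $\lambda\le b\le w^{2/3}$.
Lemma~\ref{lem:tiny} gives $(*)$ with $\mu=\lambda b/w$ and $d=\lambda$.
Lemma~\ref{lem:page} then yields the following.

\begin{lemma}\label{lem:fine}
If $\lambda\le b\le w^{2/3}$ and $w^5\le m\le n$, the $\lambda$-decomposition
of $m$ packed $b$-bit records, and in particular their sorted order, can be
computed in $O(mb^2/w)$ work and $O(mb/w)$ words. The depth is $O(b+\log m)$
for a local call and $O(b+\D)$ for a global call.
\end{lemma}

Next take $h=\tau$ and $\tau\le b\le32w$. To establish $(*)$, consider $m'$
records sorted by their first $\ell_r$ bits, where
$2^{5\tau}\le m'\le2^{10\tau}$. We give each record a \emph{short key} of
$21\tau$ bits with three fields:
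\begin{enumerate}
\item the rank of its $\ell_r$-bit prefix among the distinct prefixes in the
sequence ($10\tau$ bits);
\item its digit $r$ ($\tau$ bits);
\item its index in the sequence ($10\tau$ bits).
\end{enumerate}
One processor handles each run of $\tau$ consecutive records. It counts the
changes of prefix in its run, and after a local prefix sum over these counts it
writes the short keys of the run.

We sort the short keys by a local call of Lemma~\ref{lem:fine}, which applies
because $21\tau\le w^{2/3}$ and $w^5\le m'\le n$. This takes
$O(m'\tau^2/w)=O(m')$ work and $O(\tau)$ depth. Each processor then reads
$\tau$ consecutive sorted keys and fetches the records that they index. In both
passes the processors write into private packed buffers, which
Lemma~\ref{lem:concat} joins. The result is the refinement. The space is
$O(m'/\tau+m'b/w)=O(m'b/w)$ words, since $1/\tau=\tau/w\le b/w$. Thus $(*)$
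holds with $\mu=32$ and $d=\tau$, and Lemma~\ref{lem:page} gives the following.

\begin{lemma}\label{lem:coarse}
If $\tau\le b\le32w$, the $\tau$-decomposition of $n$ packed $b$-bit records
can be computed in $O(nb/\tau)$ work, $O(b+\D)$ depth and $O(nb/w)$ words.
\end{lemma}

\subsec{The complete algorithm}
Figure~\ref{fig:wt} shows pageWT. Its correctness follows from
Lemmas~\ref{lem:assemble} and~\ref{lem:base}. The symbol width drops to at most
$\Delta$, then $\tau$, then $\lambda$, so the recursion has at most four
levels. On each level of the recursion the widths sum to at most $L$.

\begin{figure}[t]
\small
\begin{algorithmic}[1]
\Procedure{pageWT}{$S$, $L$}
\State \textbf{if} $L\le\lambda$ \textbf{then return} the tree built by
Lemma~\ref{lem:base}
\State \textbf{if} $L\le\tau$ \textbf{then} compute the
$\lambda$-decomposition of $S$ by Lemma~\ref{lem:fine}
\State \textbf{else if} $L\le\Delta$ or the model is CREW \textbf{then} compute
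the $\tau$-decomposition by Lemma~\ref{lem:coarse}
\State \textbf{else} compute the $\Delta$-decomposition by independent integer
sorts
\State \parfor each $r$: \Call{pageWT}{$Y^r$, $\ell_{r+1}-\ell_r$}
\State \textbf{return} the tree assembled by Lemma~\ref{lem:assemble}
\EndProcedure
\end{algorithmic}
\caption{pageWT builds the tree of $n$ symbols of $L$ bits.}\label{fig:wt}
\end{figure}

Line~5 runs only on the CRCW PRAM, and only in the outermost call. For each of
the $\lceil L/\Delta\rceil$ values $\ell_r>0$ in parallel, it sorts the pairs
(first $\ell_r$ bits, position) with the algorithm of~\cite{Bhatt}, as sortWT
does for every level. It then packs the results with Lemma~\ref{lem:concat}.
The depth is $O(\D)$, and the work is $O(n\lambda L/\Delta)=O(nL/\tau)$.

Apart from its recursive calls, a call of width $b$ takes $O(nb^2/w)$ work if
$b\le\tau$, and $O(nb/\tau)=O(nb\tau/w)$ work otherwise. In both cases this is
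$O(nb\min(L,\tau)/w)$. Summing over all calls gives
$O(nL\min(L,\tau)/w)=O(W)$.

Lines~2, 5 and~7 have depth $O(\D)$, and Lines~3 and~4 have depth $O(b+\D)$. On
the CREW PRAM we have $b\le L=O(\D)$. On the CRCW PRAM, Lines~3 and~4 run only
when $b\le\Delta=O(\D)$. The total depth is therefore $O(\D)$. Finally,
Lemma~\ref{lem:rs} below adds rank/select structures to all $L$ bitmaps in
$O(nL/w)$ work and $O(\D)$ depth. This proves our main result.

\begin{theorem}\label{thm:main}
Let $2\le\sigma\le n$, and let words have $\Theta(\log n)$ bits. The wavelet
tree of a packed sequence of $n$ symbols from $\{0,\dots,\sigma-1\}$, with its
rank/select structures, can be built deterministically in
\[
 O\Bigl(\frac{n\log\sigma}{\log n}\,
 \min\bigl\{\log\sigma,\sqrt{\log n}\bigr\}\Bigr)
\]
work, with $O(\log n)$ depth on a CREW PRAM, or with $O(\log n/\log\log n)$
depth on an arbitrary CRCW PRAM with polynomial space.
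\end{theorem}

\subsec{Space usage}
On the CREW PRAM, a call of width $b$ uses $O(nb/w)$ words, by
Lemmas~\ref{lem:assemble}, \ref{lem:base}, \ref{lem:fine} and~\ref{lem:coarse}.
The widths of all calls sum to $O(L)$. Lemma~\ref{lem:rs} uses another $O(n/w)$
words per level of the tree. The total is within a constant factor of the input
size.

\begin{theorem}\label{thm:space}
The CREW algorithm of Theorem~\ref{thm:main} uses $O(n\log\sigma)$ bits of
space.
\end{theorem}

\section{Optimality of the Depth}

We reduce from two classical problems. Computing the OR of $q$ bits takes
$\Omega(\log q)$ steps on a CREW PRAM with any number of
processors~\cite{CDR}. Computing their parity takes
$\Omega(\log q/\log\log q)$ steps on a CRCW PRAM with polynomially many
processors~\cite{BH}.

Let $q=\lfloor\sqrt n\rfloor$. Given bits $x_0,\dots,x_{q-1}$, put the symbol
$x_i2^{L-1}<\sigma$ at position $iq$, and zeros elsewhere. These positions lie
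in different words, so the packed input can be written in $O(1)$ steps without
concurrent writes. Once the tree is built, one rank query on $B_0$ returns
$\sum_ix_i$, which determines both the OR and the parity.

If $\sigma\ge3$ we can do without the rank structure. Put the symbol $2^{L-2}$
at position $n-1$ as well. Then $B_1$ contains a single $1$, at position
$n-1-\sum_ix_i$. We assign a processor to each bit of $B_1$, and the one that
sees the $1$ writes the sum. This gives the following.

\begin{theorem}\label{thm:lower}
For $2\le\sigma\le n$, a deterministic construction of the wavelet tree with
constant-time rank support needs $\Omega(\log n)$ depth on a CREW PRAM. With
polynomial work, it needs $\Omega(\log n/\log\log n)$ depth on a CRCW PRAM. For
$\sigma\ge3$ both bounds hold for the bitmaps alone.
\end{theorem}

\section{Parallel Construction of Rank/Select Structures}\label{sec:rs}

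The construction in~\cite{Shun20} has $O(\log n)$ depth, which is too much for
our CRCW bound. We describe a variant of the structures of
Jacobson~\cite{Jacobson} and Clark~\cite{Clark} that needs a single global
prefix sum. We treat the ones of a packed bitmap of length $n$. The zeros are
symmetric.

\subsec{Rank}
We divide the bitmap into \emph{superblocks} of $w^3$ cells, padding the last
one. Over the cells of each superblock we place a complete tree of degree
$\sqrt w$ and height $6$. A superblock stores the number of ones before it. An
internal vertex stores, for each child, the number of ones below the preceding
children. These counts take $O(\lambda\sqrt w)$ bits per vertex and fit in one
cell. There are $O(n/w^{3/2})$ internal vertices, so the structure has
$O(n/\sqrt w)$ bits. A rank query adds seven stored counts and the result of
one lookup.

To build the structure, we count the ones in each cell by lookup and take a
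global prefix sum. Every stored count is a difference of two prefix sums. One
processor fills each vertex in $O(\sqrt w)$ steps. The work is $O(n/w)$ and the
depth is $O(\D)$.

\subsec{Select}
Once we know the superblock that contains the $j$th one, we descend its tree
with one lookup per vertex and a last lookup in a cell. It remains to find the
superblock. We divide the ones into \emph{batches} of $w^2$ consecutive ones,
the last of which may be smaller. For each batch we store the superblocks
$a\le a'$ of its first and last one.

If $a'\le a+1$, the count stored at $a'$ decides between the two candidates.
Otherwise we store the superblock of every one of the batch explicitly, in an
array of $w^2$ words reserved for superblock $a$. No two batches use the same
array, because all later batches start in superblock $a'>a$ or beyond. There
are $O(n/w^2)$ batches and $O(n/w^4)$ superblocks, so these data take $O(n/w)$
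bits.

Each superblock knows the range of ranks of its ones. With $O(w^2)$ processors,
it first writes its number for the batches that begin or end in it. Next it
fills its entries of the explicit arrays. A one whose batch meets several
superblocks is among the first $w^2$ or the last $w^2$ ones of its own
superblock, so $O(w^2)$ processors again suffice. Both steps take $O(1)$ depth
and $O(n/w^2)$ work in total, and every entry has a single writer.

\begin{lemma}\label{lem:rs}
For a packed bitmap of length $n$, an $o(n)$-bit structure for constant-time
rank and select can be built in $O(n/w)$ work and words and $O(\D)$ depth.
\end{lemma}

\section{Extensions}

\subsec{Wavelet matrices and inversions}
Level $\ell$ of the \emph{wavelet matrix}~\cite{CN} lists bit $\ell$ of the
symbols after a stable sort by the reversal of their first $\ell$ bits. It is
thus the concatenation of the node bitmaps of level $\ell$, ordered by reversed
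node name. Names are reversed by $O(1)$ lookups, so Lemmas~\ref{lem:concat}
and~\ref{lem:rs} convert the tree into the matrix in $O(nL/w)$ work and $O(\D)$
depth.

An \emph{inversion} of $S$ is a pair $i<j$ with $S[i]>S[j]$. As observed
in~\cite{KK}, each inversion appears as a $1$ before a $0$ in exactly one node
bitmap, and every such pair of bits is an inversion. For a fixed level, let
$I(x)$, $N_1(x)$ and $N_0(x)$ count the inversions, ones and zeros among the
first $x$ bits of its bitmap. A cell that starts at $x$ adds to $I$ its own
inversions plus $N_1(x)$ times its number of zeros. After two global prefix
sums, all three functions can therefore be evaluated in constant time. The node
that occupies $[x,y)$ contains $I(y)-I(x)-N_1(x)(N_0(y)-N_0(x))$ inversions,
and we sum these values over all nodes.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}, the wavelet matrix of $S$ and
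the number of inversions of $S$ can be computed within the bounds of
Theorems~\ref{thm:main} and~\ref{thm:space}.
\end{theorem}

\subsec{Cheaper permutations of index bits}
The factor $\lambda$ in the work of Lemma~\ref{lem:tiny} comes only from
permuting index bits. Li, Li and Liu~\cite{LLL} speed up such permutations in
external memory by coding, and Domingues~\cite{Dom} does so on the word RAM by
means of the Walsh--Hadamard transform. We show that pageWT can use such a
saving and keep its CRCW depth. For a constant $0<\alpha<1$, consider the
following hypothesis.
\begin{quote}
$(\mathrm H_\alpha)$\ \ For all $e\ge1$, the matrix
$F=\bigl((-1)^{\langle\xi,x\rangle}\bigr)_{\xi,x\in\{0,1\}^e}$ has a linear
circuit over $\mathbb F_3$ with $O(2^ee^\alpha)$ gates of fan-in two.
\end{quote}
Domingues~\cite[Section~1.1]{Dom} reports that a recent preprint claims this
for every $\alpha>1/2$. We have not checked that claim and treat it as an
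assumption. None of the preceding results depends on it.

For each $e\le\lambda/10$ we find a smallest circuit by testing, in parallel,
all circuits with at most $e2^e$ gates on the unit vectors. There are
$2^{O(w^{1/10}\lambda^2)}=n^{o(1)}$ candidates, and the search takes
$O(w^{1/8})$ depth.

In the setting of Lemma~\ref{lem:tiny}, let $x$ consist of $e$ index bits that
help select the cell, and let $y$ consist of $e$ index bits that help select
the record inside the cell. We exchange them in three steps,
\[
 (x,y)\mapsto(x,x\oplus y)\mapsto(y,x\oplus y)\mapsto(y,x).
\]
The first and last steps act inside cells and take one lookup per cell.

For the middle step we follow~\cite{Dom}. Fix $2^e$ cells whose addresses
differ only in $x$, and a bit position in the cell, belonging to a record whose
second coordinate is $z$. The bits in this position form a vector $a$, and the
step replaces $a(x)$ by $a(x\oplus z)$. Over $\mathbb F_3$ the new vector is
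\[
 2^{-e}\,F\,\operatorname{diag}\bigl((-1)^{\langle\xi,z\rangle}\bigr)_\xi\,F\,a .
\]
We store each element of $\mathbb F_3$ in two bits. Each gate of the circuit,
and each row of the diagonal matrix, can then be applied to all $w$ bit
positions with $O(1)$ lookups. One processor handles the $2^e$ cells, gate by
gate. The exchange takes $O(\lambda^\alpha)$ work per cell and $O(w^{1/8})$
depth.

At most $\lambda$ index bits select a record inside a cell. Any permutation of
the index bits therefore consists of $O(1)$ such exchanges, a rearrangement
inside cells, and a rearrangement of whole cells. So Lemma~\ref{lem:tiny} holds
with $O(\lambda^\alpha mb/w)$ work and $O(w^{1/8})$ depth. Put
$\rho=\lambda^{1-\alpha}$. By Lemma~\ref{lem:page}, Lemma~\ref{lem:fine} then
holds with $O(mb^2/(w\rho))$ work, and with $bw^{1/8}$ in place of $b$ in the
depth.

We now redefine $\tau=\lceil\sqrt{w\rho}\,\rceil$. Short keys still have at
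most $w^{2/3}$ bits and are still sorted in linear work. Hence
Lemma~\ref{lem:coarse} holds with $O(nb/\tau)$ work and $O(bw^{1/8}+\D)$ depth.
A call of pageWT of width $b$ takes $O(nb/\tau)$ work outside its recursive
calls, because $\lambda/w$, $\tau/(w\rho)$ and $\lambda/\Delta$ are all
$O(1/\tau)$. On the CRCW PRAM, Lines~3 and~4 have depth
$O(\Delta w^{1/8}+\D)=O(\D)$. This proves the following conditional result.

\begin{theorem}
Assume $(\mathrm H_\alpha)$ for a constant $0<\alpha<1$. Under the assumptions
of Theorem~\ref{thm:main}, the wavelet tree with its rank/select structures can
be built deterministically in $O(\log n/\log\log n)$ depth and
\[
 O\Bigl(\frac{n\log\sigma}{\sqrt{\log n}\,(\log\log n)^{(1-\alpha)/2}}\Bigr)
\]
work on an arbitrary CRCW PRAM with polynomial space.
\end{theorem}

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{AH} S. Albers and T. Hagerup. Improved parallel integer sorting
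without concurrent writing. \emph{Inf. Comput.} 136(1), 1997.

\bibitem{BGKS} M. Babenko, P. Gawrychowski, T. Kociumaka and T. Starikovskaya.
Wavelet trees meet suffix trees. In \emph{SODA}, 2015.

\bibitem{BH} P. Beame and J. H{\aa}stad. Optimal bounds for decision problems
on the CRCW PRAM. \emph{J. ACM} 36(3), 1989.

\bibitem{Bhatt} P. C. P. Bhatt, K. Diks, T. Hagerup, V. C. Prasad, T. Radzik
and S. Saxena. Improved deterministic parallel integer sorting.
\emph{Inf. Comput.} 94(1), 1991.

\bibitem{CP} T. M. Chan and M. P\u{a}tra\c{s}cu. Counting inversions, offline
orthogonal range counting, and related problems. In \emph{SODA}, 2010.

\bibitem{Clark} D. R. Clark. \emph{Compact Pat Trees}. PhD thesis, University
of Waterloo, 1996.

\bibitem{CN} F. Claude and G. Navarro. The wavelet matrix. In \emph{SPIRE},
2012.

\bibitem{Cole} R. Cole. Parallel merge sort. \emph{SIAM J. Comput.} 17(4),
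1988.

\bibitem{CV86} R. Cole and U. Vishkin. Deterministic coin tossing with
applications to optimal parallel list ranking. \emph{Inf. Control} 70(1), 1986.

\bibitem{CV89} R. Cole and U. Vishkin. Faster optimal parallel prefix sums and
list ranking. \emph{Inf. Comput.} 81(3), 1989.

\bibitem{CDR} S. Cook, C. Dwork and R. Reischuk. Upper and lower time bounds
for parallel random access machines without simultaneous writes.
\emph{SIAM J. Comput.} 15(1), 1986.

\bibitem{Dom} G. M. Domingues. Lowering the word size for expected linear time
integer sorting. arXiv:2612.47126.

\bibitem{FKL} J. Fischer, F. Kurpicz and M. L\"obel. Simple, fast and
lightweight parallel wavelet tree construction. In \emph{ALENEX}, 2018.

\bibitem{FEFS} J. Fuentes-Sep\'ulveda, E. Elejalde, L. Ferres and D. Seco.
Efficient wavelet tree construction and querying for multicore architectures.
In \emph{SEA}, 2014.

\bibitem{GGV} R. Grossi, A. Gupta and J. S. Vitter. High-order
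entropy-compressed text indexes. In \emph{SODA}, 2003.

\bibitem{HS} Y. Han and X. Shen. Parallel integer sorting is more efficient
than parallel comparison sorting on exclusive write PRAMs.
\emph{SIAM J. Comput.} 31(6), 2002.

\bibitem{Jacobson} G. Jacobson. \emph{Succinct Static Data Structures}. PhD
thesis, Carnegie Mellon University, 1988.

\bibitem{JaJa} J. J\'aJ\'a. \emph{An Introduction to Parallel Algorithms}.
Addison-Wesley, 1992.

\bibitem{KK} D. Kempa and T. Kociumaka. String synchronizing sets:
sublinear-time BWT construction and optimal LCE data structure. In
\emph{STOC}, 2019.

\bibitem{LSB} J. Labeit, J. Shun and G. E. Blelloch. Parallel lightweight
wavelet tree, suffix array and FM-index construction. In \emph{DCC}, 2016.

\bibitem{Leighton} T. Leighton. Tight bounds on the complexity of parallel
sorting. \emph{IEEE Trans. Comput.} C-34(4), 1985.

\bibitem{LLL} B. Li, Z. Li and S. Liu. Undirected multiple-unicast network
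coding and faster external-memory integer sorting. arXiv:2610.20079.

\bibitem{MNV} J. I. Munro, Y. Nekrich and J. S. Vitter. Fast construction of
wavelet trees. \emph{Theor. Comput. Sci.} 638, 2016.

\bibitem{Navarro} G. Navarro. Wavelet trees for all.
\emph{J. Discrete Algorithms} 25, 2014.

\bibitem{Shun15} J. Shun. Parallel wavelet tree construction. In \emph{DCC},
2015. arXiv:1407.8142.

\bibitem{Shun20} J. Shun. Improved parallel construction of wavelet trees and
rank/select structures. \emph{Inf. Comput.} 273, 2020. arXiv:1610.03524.

\end{thebibliography}
\end{document}
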